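# The Cost of Separating Decisions under Unknown Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent knows each of several information sources but not their correlation, and maximizes her worst-case payoff. With two states, de Oliveira, Ishii, and Lin show that she can solve additively separable decisions one at a time. We determine how far this principle extends. The cost of separation is the share of the value of perfect information that it forfeits, in the worst case over sources, payoffs, and the number of decisions. With $d$ states and two actions per decision, the cost is exactly $(d-2)/(d-1)$. With three states and $n$ actions, it is $1-\Theta(1/n)$. It equals one if and only if $d\ge4$, $n\ge3$, and $d+n\ge8$. Thus, with four states and four actions, information can be useless for every decision taken alone and nearly as good as knowing the state for the decisions taken together. Such examples require widely dispersed payoffs. An implication of our constructions is that, with three states, a Blackwell supremum need not exist even approximately.

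## 1 Introduction

A patient has one of ten equally likely diseases. The hospital has a test for each disease, and each test errs with probability 0.1%. Nobody knows how the errors are correlated. For each ordered pair of diseases there is a therapy that helps under the first and does a thousand times as much harm under the second. The effects of the ninety therapies add up.

Suppose each therapy is assigned to a committee, which sees all ten tests and adopts the rule with the best guarantee against the unknown correlation. Every committee will decide never to use its therapy. Yet one rule for all ninety therapies guarantees more than 87% of the value of knowing the disease. Each committee guards against a different pattern of errors, and these patterns cannot all prevail at once.

With two states this cannot happen. De Oliveira, Ishii, and Lin [2021] prove that the robust value of a sum of binary action problems is then the sum of their robust values, and that separately optimal strategies are jointly optimal. This is the step that takes them from two actions to arbitrary two-state problems. We ask how much of it survives, even approximately, with more states.

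Let $\gamma(d,n)$ be the largest share of the value of perfect information that can be lost by separating decisions, when there are $d$ states and each decision has at most $n$ actions. The sources, the payoffs, and the number of decisions are unrestricted. Our main results give the last three rows of the following table.

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $d=2$ | $0$ | $0$ | $0$ |
| $d=3$ | $1/2$ | $<1$ | $1-\Theta(1/n)$ |
| $d=4$ | $2/3$ | $<1$ | $1$ |
| $d\ge5$ | $(d-2)/(d-1)$ | $1$ | $1$ |

Behind each entry below one is a single correlation structure, depending only on the sources, that partly substitutes for the worst case in every $n$-action problem. Behind each entry equal to one is a family of $k$ decisions, for any $k$, in which separately optimal strategies gain nothing, while a joint strategy guarantees a share arbitrarily close to $1-1/k$. No family of $k$ decisions has a larger gap.

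## 2 Related Literature

The model is that of de Oliveira, Ishii, and Lin [2021], and the separation principle is their Lemma 4. Their Example 3 shows that, with three states, a binary decision may need several sources. That is a different phenomenon: the example has only one possible joint experiment, so its robust value is still additive across decisions. Here every separate decision may already use all the sources. The published version, de Oliveira, Ishii, and Lin [2026], treats general state spaces by concavification and bounds the number of sources needed. The observation that separation rests on a worst case common to all problems, which is special to two states, is theirs. To our knowledge, the size of the failure with more states has not been determined before.

Bertschinger and Rauh [2014] show that the order of Blackwell [1953] is a lattice with two states and is not one with three. Corollary 2 strengthens the latter result by ruling out any nontrivial approximation relative to the value of perfect information. Our constructions pass through multivariate first-order stochastic dominance, which is also known not to be a lattice order; see Müller and Scarsini [2006]. Wang [2026] uses bundles of problems and disclosed lotteries over experiments, as we do, but in order to compare sets of sources from which only one is consulted.

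That a maxmin agent can gain from hedging is basic to Gilboa and Schmeidler [1989], and the costs of making choices in isolation are the subject of Read, Loewenstein, and Rabin [1999]. Carroll [2017] finds that unknown correlation makes separation optimal in multidimensional screening. Our question is how much hedging ambiguity about the correlation of signals can generate when the state space is fixed.

## 3 Model

The state space $\Theta$ has $d\ge2$ elements. The sources are experiments $P_j:\Theta\to\Delta Y_j$, $j=1,\dots,m$, and $\mathcal P$ is the set of joint experiments with these marginals. All signal and action sets are finite.

A decision problem is $\Gamma=(A,u)$, where $u$ is utility weighted by a full-support prior. We work with the loss $L(\theta,a)=\max_{a'}u(\theta,a')-u(\theta,a)$. Any nonnegative array with a zero in each state is the loss of some problem. A strategy $\sigma$ maps signal profiles to mixed actions, and it is *robustly optimal* if it attains

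$$R^*(\Gamma)=\min_\sigma\max_{P\in\mathcal P}\sum_{\theta,\mathbf y}P(\mathbf y|\theta)L(\theta,\sigma(\mathbf y)).$$

The maxmin payoff is the perfect-information payoff minus $R^*(\Gamma)$.

For $q\in\mathbb R_+^\Theta$ and an experiment $Q$, define

$$g_\Gamma(q)=\min_a\sum_\theta q_\theta L(\theta,a),\qquad R(Q;\Gamma)=\sum_z g_\Gamma(Q(z|\cdot)),\qquad F(\Gamma)=g_\Gamma(1,\dots,1).$$

Here $R(Q;\Gamma)$ is the loss of a Bayesian who observes $Q$. The loss without information, $F(\Gamma)$, is the value of perfect information. Clearly $0\le R^*\le F$.

### 3.1 The cost of separation

In the composition $\bigoplus_\ell\Gamma_\ell$, the agent picks one action in each problem and the losses are added. The functions $g$, $R(Q;\cdot)$, and $F$ are additive under composition.

**Definition 1.** *For integers $d,n\ge2$, the cost of separation is*

$$\gamma(d,n)=\sup\frac{\sum_\ell R^*(\Gamma_\ell)-R^*(\bigoplus_\ell\Gamma_\ell)}{\sum_\ell F(\Gamma_\ell)}.\tag{1}$$

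*The supremum is over all finite collections of sources on $d$ states and all finite collections of problems with at most $n$ actions each and positive denominator.*

Combining separately optimal strategies guarantees a loss of at most $\sum_\ell R^*(\Gamma_\ell)$. So the numerator is nonnegative and bounds what separation forfeits. In our main examples the whole amount is forfeited, however ties are broken, because of the following property.

**Definition 2.** *The sources are useless for $\Gamma$ if every robustly optimal strategy for $\Gamma$ loses exactly $F(\Gamma)$ under every $P\in\mathcal P$.*

Losses are nonnegative, so $R^*(\bigoplus_\ell\Gamma_\ell)\ge\max_\ell R^*(\Gamma_\ell)$. With $k$ problems, the ratio in (1) is therefore at most $1-1/k$.

## 4 Nature's Problem

Call $Q$ an *upper bound* if every source is a garbling of $Q$. The next lemma is Lemma 2 of de Oliveira, Ishii, and Lin [2026].

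**Lemma 1.** *$R^*(\Gamma)$ is the maximum of $R(Q;\Gamma)$ over upper bounds $Q$.*

*Proof.* By the minimax theorem, $R^*(\Gamma)=\max_{P\in\mathcal P}R(P;\Gamma)$, and each $P\in\mathcal P$ is an upper bound. Conversely, applying the $m$ garblings independently to the signal of an upper bound $Q$ gives a member of $\mathcal P$ that is a garbling of $Q$. Its loss is at least that of $Q$. □

A lottery over upper bounds, with its outcome disclosed, is again an upper bound, and its loss is the average loss. Also, for any upper bound $P^*$,

$$\sum_\ell R^*(\Gamma_\ell)-R^*\Big(\bigoplus_\ell\Gamma_\ell\Big)\le\sum_\ell\big[R^*(\Gamma_\ell)-R(P^*;\Gamma_\ell)\big].\tag{2}$$

With two states there is a *Blackwell supremum*, an upper bound that is a garbling of every other one [Bertschinger and Rauh, 2014, Proposition 16]. Using it in (2) gives $\gamma(2,n)=0$.

We build upper bounds by letting Nature reveal the state whenever she has probability left over.

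**Lemma 2.** *Let the signals of $Q$ consist of a set $Z$ and signals $*_\theta$, where $*_\theta$ occurs only in state $\theta$. Suppose $\kappa:Z\to\Delta Y$ satisfies $\sum_{z\in Z}Q(z|\theta)\kappa(y|z)\le P(y|\theta)$ for all $y,\theta$. Then $P$ is a garbling of $Q$.*

*Proof.* In state $\theta$, the slacks in these inequalities sum to $Q(*_\theta|\theta)$. Send $*_\theta$ to each $y$ in proportion to its slack. □

For nonzero $v\in\mathbb R^\Theta_+$, let

$$\beta(v)=\min_j\sum_{y\in Y_j}\ \min_{\theta:v_\theta>0}\frac{P_j(y|\theta)}{v_\theta}.$$

The *pooling experiment* $Q_v$ sends one common signal with probability $\beta(v)v_\theta$ in state $\theta$ and otherwise reveals the state. For $v=(1,\dots,1)$, the next lemma is the classical link between Doeblin's coefficient and erasure channels.

**Lemma 3.** *$Q_v$ is an upper bound, and $R(Q_v;\Gamma)=\beta(v)g_\Gamma(v)$.*

*Proof.* The case $\beta(v)=0$ is trivial. Otherwise fix $j$, and let $\kappa\in\Delta Y_j$ be proportional to the summands in the definition of $\beta$. Then $\beta(v)v_\theta\kappa(y)\le P_j(y|\theta)$. Hence $\beta(v)v_\theta\le1$, and Lemma 2 applies. Revealing signals contribute no loss. □

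A problem is *cautious with base state $b$* if it has a *safe* action, which loses 1 in state $b$ and nothing elsewhere, and its remaining, *risky*, actions lose nothing in state $b$.

**Lemma 4.** *Let $\Gamma$ be cautious with base state $b$. Suppose that*

1. *every signal of a source that is possible in state $b$ is possible in all states;*
2. *for some upper bound $Q$, the safe action is the unique best response to each signal of $Q$ that is possible in state $b$.*

*Then $R^*(\Gamma)=F(\Gamma)=1$, and the sources are useless for $\Gamma$.*

*Proof.* Let $P\in\mathcal P$ be a garbling of $Q$. Since the safe action is a best response to every signal of $Q$, property 2 passes to $P$. Thus $1=R(P;\Gamma)\le R^*(\Gamma)\le F(\Gamma)\le1$. A robustly optimal $\sigma$ is then a best response to $P$, so it plays safe on the support of $P(\cdot|b)$.

Let $P'$ agree with $P$ in state $b$ and make the sources independent in all other states. Against $P'$, the strategy $\sigma$ loses 1 in state $b$, so it must lose nothing elsewhere. By property 2, each risky action has a positive loss in some other state. By property 1, $\sigma$ must therefore play safe at every profile whose components are each possible in state $b$. Its loss is thus at least 1, and hence exactly 1, under every joint experiment. □

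## 5 Binary Action Decision Problems

With two actions per decision, the separation principle holds up to a factor $d-1$, and this factor is sharp.

**Theorem 1.** *Let $d\ge2$.*

1. *For any sources there is an upper bound $P^*$ such that $R(P^*;\Gamma)\ge R^*(\Gamma)/(d-1)$ for every binary action problem $\Gamma$. Hence binary action problems satisfy*
$$\sum_\ell R^*(\Gamma_\ell)\le(d-1)\,R^*\Big(\bigoplus_\ell\Gamma_\ell\Big).$$
2. *For every $\varepsilon>0$ there are $d$ sources and $d(d-1)$ binary action problems with $F=1$, such that the sources are useless for each problem and the composition has robust loss at most $d+\varepsilon$.*

*Consequently $\gamma(d,2)=(d-2)/(d-1)$.*

*Proof.* For each two-element set $S\subseteq\Theta$, let $\overline P_S$ be the Blackwell supremum of the sources restricted to $S$. In state $\theta$, the experiment $P^*$ draws one of the $d-1$ sets $S\ni\theta$ uniformly, and reports $S$ with a signal from $\overline P_S(\cdot|\theta)$. Applying the garbling from $\overline P_S$ to the restriction of $P_j$ reproduces $P_j$. So $P^*$ is an upper bound.

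Let $\alpha,\alpha'$ be the loss vectors of the two actions, which have disjoint supports. Write $q_S$ for $q$ with the coordinates outside $S$ set to zero. Then

$$g_\Gamma(q)=\min\{\alpha\cdot q,\alpha'\cdot q\}\le\sum_{\theta,\theta'}\min\{\alpha_\theta q_\theta,\alpha'_{\theta'}q_{\theta'}\}=\sum_Sg_\Gamma(q_S).$$

The restriction to $S$ of any upper bound $Q$ dominates $\overline P_S$. Therefore

$$R(Q;\Gamma)\le\sum_SR(Q|_S;\Gamma|_S)\le\sum_SR(\overline P_S;\Gamma|_S)=(d-1)R(P^*;\Gamma).$$

Lemma 1 gives part 1. Since $R^*\le F$, it follows that $\gamma(d,2)\le1-1/(d-1)$.

For part 2, fix $\delta\in(0,1/2)$. There is one test for each state. Test $j$ is positive with probability $1-\delta$ in state $j$ and with probability $\delta$ in every other state. For $b\ne c$, the cautious problem $\Gamma_{bc}$ has base state $b$ and one risky action, which loses $1/\delta$ in state $c$ and nothing elsewhere.

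Let $v_b=1$, $v_c=\delta/(1-\delta)$, and $v_\theta=0$ otherwise. Since $P_j(y|c)\ge v_cP_j(y|b)$ for all $j$ and $y$, we have $\beta(v)=1$. In state $b$, then, $Q_v$ always sends the common signal. After that signal the safe action loses 1 and the risky action loses $1/(1-\delta)$. By Lemma 4, the sources are useless for $\Gamma_{bc}$.

In the composition, use the following rule. If exactly one test $b$ is positive, take the risky action in $\Gamma_{bc}$ for all $c$. Take the safe action in all other problems and at all other profiles.

Fix a state $\theta$. With probability at least $1-d\delta$ all tests are correct, so safe actions lose at most $(d-1)d\delta$ in expectation. Risky actions cause a loss only if the unique positive test is some $b\ne\theta$. This event has probability at most $\delta$, because test $\theta$ must be negative, and only the risky action of $\Gamma_{b\theta}$ is then costly. So risky actions lose at most 1. Summing over states,

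$$R^*\Big(\bigoplus_{b\ne c}\Gamma_{bc}\Big)\le d+d^2(d-1)\delta.\tag{3}$$

Letting $\delta\to0$ completes the proof. □

The hospital of the introduction is the case $d=10$, $\delta=0.001$. There (3) bounds the loss by $10.9$, out of $90$.

## 6 General Decision Problems

In Theorem 1, a cost near one requires many states. With more actions, a fixed number of states suffices. We first reduce the construction of examples to a question about integer vectors.

### 6.1 Evidence and requirements

Let $\Theta=\{0,1,\dots,D\}$ and fix $\delta\in(0,1)$. Think of $e\in\mathbb Z_+^D$ as *evidence*, with $e_i$ measuring how strongly it speaks against state $i$ relative to state 0.

A finitely supported distribution $\mu$ over evidence defines an experiment $E(\mu)$. Signal $e$ has probability $\mu(e)$ in state 0 and $\mu(e)\delta^{e_i}$ in state $i$. The remaining probability in state $i$ goes to a signal that reveals $i$. Write $\mu\preceq\nu$ if there is a coupling of $e\sim\mu$ and $f\sim\nu$ with $e\le f$ coordinatewise.

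A nonempty finite set $\mathcal R\subset\mathbb Z_+^D\setminus\{0\}$ of *requirements* defines a cautious problem $\Gamma(\mathcal R)$ with base state 0 and $|\mathcal R|+1$ actions. In state $i$, the risky action $r\in\mathcal R$ loses $2\delta^{1-r_i}$ if $r_i\ge1$, and nothing if $r_i=0$. Evidence $e$ *clears* $\mathcal R$ if $e\ge r$ for some $r\in\mathcal R$.

**Lemma 5.** *Let the sources be $E(\mu_1),\dots,E(\mu_m)$, and let $\Gamma_\ell=\Gamma(\mathcal R_\ell)$ for $\ell=1,\dots,k$.*

1. *If $\mu_j\preceq\nu$ for all $j$, then $R^*(\Gamma_\ell)\ge\nu\{f:f\text{ does not clear }\mathcal R_\ell\}$. If this probability is one, then $F(\Gamma_\ell)=1$ and the sources are useless for $\Gamma_\ell$.*
2. *Let $\bar e$ be the coordinatewise maximum of $e^1,\dots,e^m$. Suppose that, under every coupling of $e^j\sim\mu_j$, the expected number of sets $\mathcal R_\ell$ not cleared by $\bar e$ is at most $B$. Then*
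$$R^*\Big(\bigoplus_\ell\Gamma_\ell\Big)\le B+2mD\delta\sum_\ell|\mathcal R_\ell|.$$

*Proof.* For part 1, garble $f$ into $e$ according to the coupling of $\nu$ and $\mu_j$. This produces $e$ with probability $\mu_j(e)$ in state 0, and with probability at most $\mu_j(e)\delta^{e_i}$ in state $i$. By Lemma 2, $E(\nu)$ is an upper bound. If $f$ does not clear $\mathcal R_\ell$, then each $r\in\mathcal R_\ell$ has a coordinate with $f_i\le r_i-1$. After signal $f$, action $r$ thus loses at least $2\nu(f)\delta^{f_i+1-r_i}\ge2\nu(f)$, while the safe action loses $\nu(f)$. Apply Lemmas 1 and 4.

For part 2, play safe everywhere if some source sends a revealing signal. Otherwise, in each problem, play some $r\le\bar e$ if one exists, and play safe if not. The loss in state 0 is at most $B$. In state $i$, an action $r$ with $r_i\ge1$ is played only if some source reports $e_i\ge r_i$. This has probability at most $m\delta^{r_i}$, so the action contributes at most $2m\delta$. Sum over states and actions. □

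We therefore look for sources under which Nature can block any one problem but can rarely block two.

### 6.2 An example

**Example 1.** *Let $D=4$ and $k\ge2$. Let $\mu_1$ be uniform on the vectors $(s,k-s,0,0)$ and $\mu_2$ on the vectors $(0,0,t,k-t)$, for $s,t\in\{1,\dots,k\}$. The $k^2$ possible maxima $(s,k-s,t,k-t)$ have the same coordinate sum, so they are pairwise incomparable. Let $\mathcal R_\ell$ consist of those with $t-s\not\equiv\ell\pmod k$.*

*The uniform distribution on the maxima with $t-s\equiv\ell$ dominates both sources and never clears $\mathcal R_\ell$. So the sources are useless for each $\Gamma_\ell$. But every maximum clears all the sets except one, so the composition loses at most $1+O(\delta)$, out of $k$.*

This example has five states and only two sources, but its number of actions grows with $k$. Using more sources, we can keep both the states and the actions few.

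### 6.3 Lower bounds

**Theorem 2.** *Let $k\ge2$ and $\varepsilon>0$. In each case below there are sources and problems $\Gamma_1,\dots,\Gamma_k$ with $F(\Gamma_\ell)=1$, such that the sources are useless for every $\Gamma_\ell$ and the stated bound holds.*

1. *Five states and three actions per problem: $R^*(\bigoplus_\ell\Gamma_\ell)\le1+\varepsilon$.*
2. *Four states and four actions per problem: $R^*(\bigoplus_\ell\Gamma_\ell)\le1+\varepsilon$.*
3. *Three states and any number $n\ge2$ of actions per problem: $R^*(\bigoplus_\ell\Gamma_\ell)\le1+k/n+\varepsilon$.*

*Proof.* In each case we give distributions $\nu_\ell$ that dominate all sources and never clear $\mathcal R_\ell$, and then we bound $B$. None of these objects depends on $\delta$, so Lemma 5 with small $\delta$ gives the result.

*Case 1: $D=4$.* Let

$$\mathcal R_\ell=\{(\ell,\ell,0,0),\ (0,0,k+1-\ell,k+1-\ell)\}.$$

For $t=1,\dots,k-1$, let $\mu_t$ be uniform on

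$$e=(0,t,k-t,0)\qquad\text{and}\qquad e'=(t,0,0,k-t).$$

A second source $\mu'_t$ is obtained by exchanging the last two coordinates.

For $i\in\{1,2\}$ and $i'\in\{3,4\}$, let $f^{ii'}$ have $\ell-1$ in position $i$, $k-\ell$ in position $i'$, and $k$ elsewhere. None of these four vectors clears $\mathcal R_\ell$. Let $\nu_\ell$ be uniform on them.

We always have $e\le f^{14}$ and $e'\le f^{23}$. If $t\ge\ell$, then also $e\le f^{13}$ and $e'\le f^{24}$. If $t<\ell$, then $e\le f^{24}$ and $e'\le f^{13}$. So $\mu_t\preceq\nu_\ell$. Since $\nu_\ell$ is invariant under the exchange, $\mu'_t\preceq\nu_\ell$ as well.

Suppose $\bar e$ clears neither $\mathcal R_t$ nor $\mathcal R_\ell$, where $t<\ell$. Then $\bar e_i<t$ for some $i\in\{1,2\}$, and $\bar e_{i'}\le k-\ell<k-t$ for some $i'\in\{3,4\}$. If $(i,i')$ is $(1,3)$ or $(2,4)$, neither report of $\mu_t$ lies below $\bar e$. In the other two cases, neither report of $\mu'_t$ does. This contradicts the definition of $\bar e$, so we can take $B=1$.

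*Case 2: $D=3$.* We use the three cyclic rotations of each of the following vectors:

- $\mathcal R_\ell$ consists of the rotations of $(2k-\ell+1,\ell,0)$;
- $\mu_t$, for $t=0,\dots,k-1$, is uniform on the rotations of $(2k-t,t,0)$;
- $\nu_\ell$ is uniform on the rotations of $(2k,\ell-1,2k-\ell)$.

In the last vector, the only entry as large as $2k-\ell+1$ is $2k$, and it is followed by $\ell-1$. So $\nu_\ell$ never clears $\mathcal R_\ell$. Moreover,

$$(2k-t,t,0)\le\begin{cases}(2k,\ell-1,2k-\ell)&\text{if }t<\ell,\\(2k-\ell,2k,\ell-1)&\text{if }t\ge\ell.\end{cases}$$

Rotating both sides together shows that $\mu_t\preceq\nu_\ell$.

Now fix a profile of reports. By symmetry, assume that source 0 reports $(2k,0,0)$. Let $s$ be the first source whose largest entry is not in position 1, with $s=k$ if there is none. Sources 0 and $s-1$ give $\bar e\ge(2k,s-1,0)$, which clears $\mathcal R_\ell$ for all $\ell<s$.

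If $s<k$, source $s$ reports either $(0,2k-s,s)$ or $(s,0,2k-s)$. In the first case $\bar e\ge(2k,k,0)$, which clears every $\mathcal R_\ell$. In the second case,

$$\bar e\ge(2k,0,2k-s)\ge(\ell,0,2k-\ell+1)\quad\text{for all }\ell>s.$$

Thus only $\mathcal R_s$ can remain uncleared, and we can take $B=1$.

*Case 3: $D=2$.* Let $N=(n-1)k$. Identify the integer interval $[p,p']\subseteq[0,N]$ with the vector $(p',N-p)$. Inclusion of intervals is then the coordinatewise order, and the maximum of several intervals is the smallest interval containing them. Let

$$\mathcal R_\ell=\{[p-1,p]:1\le p\le N,\ p\equiv\ell\ (\mathrm{mod}\ k)\},$$

which has $n-1$ elements. For $t=0,\dots,k-1$, the source $\mu_t$ puts probability $1/n$ on the zero vector and $1/n$ on each of the one-point intervals at $t,t+k,\dots,t+(n-2)k$.

Cut $\{0,\dots,N\}$ between $p-1$ and $p$ for each $[p-1,p]\in\mathcal R_\ell$. This leaves $n$ cells, none of which clears $\mathcal R_\ell$. Let $\nu_\ell$ be uniform on the cells. Consecutive points of $\mu_t$ are separated by a cut, so they lie in distinct cells. Matching each point with its cell, and the zero vector with the remaining cell, shows that $\mu_t\preceq\nu_\ell$.

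Suppose $c\ge1$ sources report points. These points are distinct, so $\bar e$ contains $c-1$ consecutive unit intervals and clears at least $c-1$ of the sets. At most $1+(k-c)$ sets remain uncleared, a bound that also holds when $c=0$. Under any coupling the expectation of $k-c$ is $k/n$. So we can take $B=1+k/n$. □

### 6.4 Upper bounds and the classification

The next theorem shows that the first two cases of Theorem 2 cannot spare a state or an action, and that the rate $1/n$ in the third cannot be improved.

**Theorem 3.** *For every $n\ge2$,*

$$1-\frac1n\le\gamma(3,n)\le1-\frac1{756\,n}.$$

*Moreover, $\gamma(4,3)\le1-1/23040$.*

*Proof.* The lower bound follows from case 3 of Theorem 2 as $k\to\infty$. For the upper bounds, see Appendix A.1. □

The idea is as follows. If information has little robust value, Nature's worst case must keep the vector of likelihood ratios in a certain upper set with high probability. With three states this set is a planar staircase with $n$ corners. Its corners are ordered, so Nature can land in it by guessing one quantile, without knowing the problem. With four states and three actions, a short list of guesses suffices.

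**Corollary 1.** *$\gamma(d,n)=1$ if and only if $d\ge4$, $n\ge3$, and $d+n\ge8$.*

*Proof.* The cost is nondecreasing in $n$. It is also nondecreasing in $d$, since we can add a state in which all losses are zero. Theorem 2 gives $\gamma(5,3)=\gamma(4,4)=1$. The remaining pairs have $d=2$, $n=2$, $d=3$, or $(d,n)=(4,3)$, and are covered by Section 4 and Theorems 1 and 3. □

We have not determined the exact value of $\gamma(4,3)$, or of $\gamma(3,n)$ for $n\ge3$.

## 7 Extensions and Discussions

### 7.1 Approximate Blackwell suprema

When no supremum exists, one might hope for an upper bound that is nearly least informative in every problem. Measured against the value of perfect information, this hope fails with three states.

**Corollary 2.** *For every $\varepsilon>0$ there are sources on three states with the following property. For every upper bound $P$ there are a problem $\Gamma$ with $F(\Gamma)=1$ and an upper bound $Q$ such that $R(P;\Gamma)\le\varepsilon$ and $R(Q;\Gamma)=1$.*

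*Proof.* Use case 3 of Theorem 2 with $n=k$ and $k\ge3/\varepsilon$, choosing the composition's robust loss to be at most 3. By Lemma 1, $\sum_\ell R(P;\Gamma_\ell)\le3$, so some term is at most $\varepsilon$. For that problem, let $Q$ attain $R^*(\Gamma_\ell)=1$. □

### 7.2 Hidden correlation as general ambiguity

Write $\lambda\Gamma$ for $\Gamma$ with its losses multiplied by a stake $\lambda\ge0$. By Lemma 1, the robust loss of a composition is a maximum of nonnegative linear functions of the stakes. With two states it is linear, as it is for a Bayesian. With three states, any such maximum can be approximated.

**Corollary 3.** *Let $C\subset\mathbb R_+^K$ be finite and nonempty, and let $\varepsilon>0$. There are sources and problems $\Gamma'_1,\dots,\Gamma'_K$ on three states such that, for all $\lambda\in\mathbb R^K_+$,*

$$\max_{c\in C}c\cdot\lambda\le R^*\Big(\bigoplus_i\lambda_i\Gamma'_i\Big)\le(1+\varepsilon)\max_{c\in C}c\cdot\lambda.$$

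*Proof.* List $C$ as $c^1,\dots,c^k$ with $k\ge2$, repeating an element if needed. Case 3 of Theorem 2, with $n$ large, gives problems with $R^*(\Gamma_\ell)=1$ and $R^*(\bigoplus_\ell\Gamma_\ell)\le1+\varepsilon$. Since losses are nonnegative, all $w\in\mathbb R^k_+$ satisfy

$$\max_\ell w_\ell\le R^*\Big(\bigoplus_\ell w_\ell\Gamma_\ell\Big)\le(1+\varepsilon)\max_\ell w_\ell.$$

Let $\Gamma'_i=\bigoplus_\ell c^\ell_i\Gamma_\ell$. Then $\bigoplus_i\lambda_i\Gamma'_i$ and $\bigoplus_\ell(c^\ell\cdot\lambda)\Gamma_\ell$ have the same function $g$, and hence the same robust loss. □

### 7.3 Ratios of losses and dispersion of payoffs

The multiplicative bound of Theorem 1 has no analogue for three actions, even in the cases where $\gamma<1$.

**Proposition 1.** *With three states, two sources, and three actions per problem, $\sum_\ell R^*(\Gamma_\ell)/R^*(\bigoplus_\ell\Gamma_\ell)$ is unbounded.*

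*Proof.* Let $\mu_1$ give $(0,0)$ with probability $1/k$ and $(k+1,k+1)$ otherwise. Let $\mu_2$ be uniform on $(t,k-t)$, $t=1,\dots,k$. Let $\mathcal R_\ell=\{(\ell+1,0),(0,k-\ell+1)\}$, which is left uncleared exactly by the vectors $e\le(\ell,k-\ell)$.

The distribution giving $(\ell,k-\ell)$ with probability $1/k$ and $(k+1,k+1)$ otherwise dominates both sources. By Lemma 5, $\sum_\ell R^*(\Gamma_\ell)\ge1$. On the other hand, $\bar e$ leaves at most one set uncleared, and none unless source 1 reports $(0,0)$. So the composition loses at most $1/k+O(\delta)$. □

Here and in Theorem 2, losses range over a number of orders of magnitude that grows with $k$. For a fixed state space, some such growth is unavoidable.

**Proposition 2.** *Suppose that, within each $\Gamma_\ell$, any two nonzero losses differ by a factor of at most $\Lambda$. Then*

$$\sum_\ell R^*(\Gamma_\ell)\le4\big(4+\log_2(d\Lambda)\big)^d\,R^*\Big(\bigoplus_\ell\Gamma_\ell\Big).$$

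*Proof.* See Appendix A.2. □

### 7.4 Approximately optimal strategies

The joint strategies in Theorem 2 worsen each separate guarantee by only $O(\delta)$. A committee willing to give up a little of its own guarantee could therefore follow them. With many states, even a large concession need not help.

**Proposition 3.** *For every $M\ge1$ and $\varepsilon>0$ there are a state space, sources, and binary action problems with $F(\Gamma_\ell)=1$ such that the following hold. Every strategy for $\Gamma_\ell$ with worst-case loss at most $MR^*(\Gamma_\ell)$ loses at least $1-\varepsilon$ under every joint experiment. The composition has robust loss at most $\varepsilon\sum_\ell F(\Gamma_\ell)$.*

*Proof.* In the example of Theorem 1, raise the risky loss to $K/\delta$, with $K\ge1$. In state $c$, every signal of every test has probability at least $\delta$, so Nature can put probability $\delta$ on any one profile. A strategy for $\Gamma_{bc}$ with worst-case loss at most $M$ must therefore play risky with probability at most $M/K$ at every profile. It then loses at least $1-M/K$ in state $b$.

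The calculation leading to (3) bounds the composition's loss by a fraction $K/(d-1)+d\delta$ of $\sum_\ell F(\Gamma_\ell)$. Choose $K$ large, then $d$ large, then $\delta$ small. □

## A Appendix

### A.1 Proof of Theorem 3

Fix the sources and a state $b$. For a signal $z$ of an experiment $Q$ with $Q(z|b)>0$, let $x_i=Q(z|i)/Q(z|b)$ for $i\ne b$. Write $\Pr_Q$ and $\mathbb E_Q$ for probability and expectation in state $b$, and $(1,x)$ for the vector with 1 in position $b$. For $s\in(0,1]$, define

$$T_i(s)=\max\{\tau\ge0:\mathbb E_{P_j}\min\{\tau,x_i\}\ge s\tau\text{ for all }j\}.$$

The set is closed, contains 0, and is bounded by $1/s$ because $\mathbb E_{P_j}x_i\le1$. The numbers $T_i(s)$ depend on $b$ and on the sources, but not on any decision problem.

**Lemma 6.**

1. *If $Q$ is an upper bound and $\Pr_Q(x_i\ge\tau)\ge s$, then $T_i(s)\ge\tau$.*
2. *Let $I\subseteq\Theta\setminus\{b\}$. If $v_b=1$, $v_i=T_i(s_i)$ for $i\in I$, and $v$ is zero elsewhere, then $\beta(v)\ge1-\sum_{i\in I}(1-s_i)$.*

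*Proof.* The quantity $\mathbb E_Q\min\{\tau,x_i\}=\sum_z\min\{\tau Q(z|b),Q(z|i)\}$ is at least $s\tau$, and garbling cannot decrease it. This gives part 1.

For part 2, let $I'=\{i\in I:v_i>0\}$. The sum for source $j$ in the definition of $\beta(v)$ is

$$\mathbb E_{P_j}\min\Big\{1,\min_{i\in I'}\frac{x_i}{v_i}\Big\}\ge1-\sum_{i\in I'}\Big(1-\mathbb E_{P_j}\min\Big\{1,\frac{x_i}{v_i}\Big\}\Big)\ge1-\sum_{i\in I}(1-s_i).\qquad\square$$

**Lemma 7.** *Let $\Gamma$ have at most $n$ actions, with $F=F(\Gamma)>0$ and $R^*(\Gamma)\ge(1-\eta)F$. There are a state $b$, an upper bound $Q$, and vectors $\tau^1,\dots,\tau^{n-1}\in(0,\infty]^{\Theta\setminus\{b\}}$ such that the set*

$$U=\{x\ge0:\text{for each }a\text{ there is an }i\text{ with }x_i\ge\tau_i^a\}$$

*satisfies $\Pr_Q(x\in U)\ge1-2d\eta$, and $g_\Gamma(1,x)\ge F/(2d^2)$ for all $x\in U$.*

*Proof.* Let $w$ be the loss vector of an action $a_0$ that is optimal without information. Its entries sum to $F$, so $w_b\ge F/d$ for some $b$. Let $Q$ attain $R^*(\Gamma)$ and write $q_z=Q(z|\cdot)$. Then

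$$\sum_z\big[w\cdot q_z-g_\Gamma(q_z)\big]=F-R^*(\Gamma)\le\eta F,$$

and every term is nonnegative. A signal with $Q(z|b)>0$ and $g_\Gamma(1,x)<w_b/2$ contributes at least $Q(z|b)w_b/2$. Hence $\Pr_Q(g_\Gamma(1,x)\ge w_b/2)\ge1-2d\eta$.

Put $\rho=w_b/(2d)\ge F/(2d^2)$ and $A'=\{a:L(b,a)<\rho\}$. This set is nonempty and omits $a_0$. For $a\in A'$ let $\tau^a_i=\rho/L(i,a)$, with $\rho/0=\infty$. Repeat vectors if necessary to obtain $n-1$ of them.

The loss of any action at $(1,x)$ is a sum of $d$ nonnegative terms. The condition $x\in U$ says exactly that every action has a term of size at least $\rho$. So $g_\Gamma(1,x)\ge d\rho=w_b/2$ implies $x\in U$, and $x\in U$ implies $g_\Gamma(1,x)\ge\rho$. □

*Proof of the bound for three states.* Let $N=7n$. For each choice of $b$, fix a labeling of the other two states as 1 and 2. Let $P^*$ draw $b$ and $h\in\{0,\dots,N-1\}$ uniformly, disclose them, and run $Q_v$ with

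$$v=\Big(1,\ T_1\big(1-\tfrac hN\big),\ T_2\big(\tfrac{h+1}N\big)\Big).$$

By Lemma 6, $\beta(v)\ge1/N$. By (2), it suffices to show that every problem with at most $n$ actions satisfies

$$R^*(\Gamma)-R(P^*;\Gamma)\le\Big(1-\frac1{756\,n}\Big)F.\tag{4}$$

This is immediate if $F=0$ or $R^*(\Gamma)<(1-\frac1{6N})F$. Otherwise, Lemma 7 gives $b$, $Q$, and $U$ with $\Pr_Q(U)\ge1-1/N$.

Order the thresholds so that $\tau^1_1\le\dots\le\tau^{n-1}_1$. For $c=0,\dots,n-1$, define the corner

$$\xi^c=\big(\tau_1^c,\ \max_{a>c}\tau^a_2\big),$$

with $\tau_1^0=0$ and $\max\emptyset=0$. Any $x$ above a corner belongs to $U$. Conversely, if $x\in U$ and $c$ is the largest index with $x_1\ge\tau^c_1$, then $x\ge\xi^c$; assign $x$ to this corner.

Let $p_c$ be the probability under $Q$ assigned to corner $c$. Put $t_c=p_0+\dots+p_c$ and $t_{-1}=0$. The first coordinates of the corners are nondecreasing and the second are nonincreasing, so

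$$\Pr\nolimits_Q(x_1\ge\xi^c_1)\ge1-\tfrac1N-t_{c-1},\qquad\Pr\nolimits_Q(x_2\ge\xi^c_2)\ge t_c.$$

If $Nt_{c-1}+1\le h\le Nt_c-1$, Lemma 6 therefore gives $(v_1,v_2)\ge\xi^c$, and so $(v_1,v_2)\in U$.

These ranges of $h$ are disjoint and lie in $[1,N-1]$. The range for corner $c$ contains at least $Np_c-3$ integers. Together they contain at least $N-1-3n\ge N/2$ integers. By Lemmas 3 and 7,

$$R(P^*;\Gamma)\ge\frac13\cdot\frac12\cdot\frac1N\cdot\frac F{18}=\frac F{756\,n}.$$

Since $R^*(\Gamma)\le F$, this proves (4). □

*Proof of the bound for four states and three actions.* For each $b$, form nine vectors as in part 2 of Lemma 6:

- three with $I=\{i\}$ and $s_i=1/20$;
- six with $I=\{i,i'\}$, $s_i=4/5$, and $s_{i'}=3/10$.

Each has $\beta(v)\ge1/20$. Let $P^*$ be the disclosed uniform lottery over the resulting 36 pooling experiments.

As before, we may assume that $F>0$ and $R^*(\Gamma)\ge(1-\frac1{80})F$. Lemma 7 gives $b$, $Q$, and two threshold vectors $\tau,\tau'$ with $\Pr_Q(U)\ge9/10$. One of the two vectors is weakly larger in at least two coordinates. Relabel so that $\tau_2\ge\tau'_2$ and $\tau_3\ge\tau'_3$. We claim that one of the nine vectors for $b$ has the form $(1,x)$ with $x\in U$.

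Suppose first that $\Pr_Q(x_i\ge\tau_i)\ge1/20$ for some $i\in\{2,3\}$. Then $T_i(1/20)\ge\tau_i\ge\tau_i'$, and the vector with $I=\{i\}$ works.

Otherwise $\Pr_Q(x_1\ge\tau_1)\ge9/10-2/20=4/5$. Also, $\Pr_Q(x_i\ge\tau'_i)\ge3/10$ for some $i$. If $i=1$, then $T_1(1/20)\ge\max\{\tau_1,\tau_1'\}$, and the vector with $I=\{1\}$ works. If $i\ne1$, then $T_1(4/5)\ge\tau_1$ and $T_i(3/10)\ge\tau'_i$, and the corresponding vector with $I=\{1,i\}$ works.

It follows that

$$R(P^*;\Gamma)\ge\frac1{36}\cdot\frac1{20}\cdot\frac F{32}=\frac F{23040},$$

and (2) completes the proof. □

### A.2 Proof of Proposition 2

Let $J=\lceil\log_2(2d\Lambda)\rceil$, and let $\mathcal V$ be the set of nonzero vectors with entries in $\{0,1,\frac12,\dots,2^{-J}\}$. Then $|\mathcal V|\le(4+\log_2(d\Lambda))^d$. Let $P^*$ be the disclosed uniform lottery over $Q_v$, $v\in\mathcal V$. It suffices to show that $R(P^*;\Gamma)\ge R^*(\Gamma)/(4|\mathcal V|)$ for each $\Gamma=\Gamma_\ell$. By scaling, assume that its nonzero losses lie in $[1,\Lambda]$.

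Suppose $g_\Gamma(q)=1$. Capping the entries of $q$ at 1 leaves $g_\Gamma\ge1$, because an action with a positive loss in a capped state still loses at least 1. Setting the entries below $2^{-J}$ to zero lowers $g_\Gamma$ by at most $d\Lambda2^{-J}\le1/2$. Rounding the remaining entries down to powers of two at most halves it. We obtain $v\in\mathcal V$ with $v\le q$ and $g_\Gamma(v)\ge1/4$.

Write $\phi_v(q)=\min_{\theta:v_\theta>0}q_\theta/v_\theta$. By homogeneity, every $q\ge0$ satisfies

$$g_\Gamma(q)\le4\sum_{v\in\mathcal V}\phi_v(q)\,g_\Gamma(v).$$

Let $Q$ attain $R^*(\Gamma)$. Each $\phi_v$ is concave and homogeneous, so garbling cannot decrease its sum over signals. Hence $\sum_z\phi_v(Q(z|\cdot))\le\beta(v)$. Summing the last display over the signals of $Q$ gives

$$R^*(\Gamma)\le4\sum_{v\in\mathcal V}\beta(v)g_\Gamma(v)=4|\mathcal V|\,R(P^*;\Gamma).\qquad\square$$
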